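# *BRP*: Balanced Random Projections and the Packet Complexity of Data Collection along Markov Routes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In compressive data collection, a packet sums the readings it meets on its way to the sink. We determine how many packets are needed for any orthonormal basis and for independent routes drawn from any finite Markov chain. The sink knows the chain and the routes, and only payload bits are counted. The goal is to recover each fixed signal, with probability 2/3, within a factor $1+\epsilon$ of its best $K$-term squared error, plus a small additive term. The answer is an entropy defined by the hitting probabilities of the chain. It holds up to logarithmic factors, a polynomial in $1/\epsilon$, and a factor $O(\log 2K)$ in $\epsilon$. The lower bound allows nonlinear, adaptive, basis-aware payloads. The upper bound uses an exhaustive-search decoder and sensors that only add or subtract a rescaled reading. A polynomial-time decoder attains an explicit bound which, at constant accuracy, is optimal for the worst basis up to logarithms. Finally, on any connected undirected network, the same sensors with a suitable routing match in expectation the link budgets of every interactive protocol, up to losses of the same kind.**

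## I. INTRODUCTION

A wireless sensor network spends most of its energy on moving readings to the sink. Compressive data gathering [2] reduces this cost by delivering linear combinations of readings. The CDC scheme of Liu *et al.* [1] forms the combinations along opportunistic routes, which it models as a Markov chain.

The main difficulty is that the routing dictates the measurement matrix. Nodes near the sink occur in many rows, remote nodes occur in few, and consecutive nodes of a route occur together. Quer *et al.* [3] identified the interplay of routing and basis as the obstacle to compressive sensing in networks. Liu *et al.* closed by asking how exactly nonuniform compression affects the error.

Existing analyses cover special cases. The bounds in [1], [4] assume that readings enter a packet independently, which routes generally violate. The random walk results in [5], [6] treat the canonical basis on well-connected graphs. They leave open what a general routing can achieve, and whether more elaborate processing would do better than sums.

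*Main Contributions*: We analyze *balanced random projections* (BRP), in which a sensor divides its reading by the square root of its visit probability before adding or subtracting it. Routes are independent, Markov and known to the sink. Headers are not counted, and guarantees are for each fixed signal.

- Firstly, we characterize the number of packets for every such routing and every basis (Theorem 1). BRP with an exhaustive-search decoder matches every rule for computing payloads from the readings on a route. The losses are logarithms, a polynomial in $1/\epsilon$, and a factor $O(\log 2K)$ in $\epsilon$.
- Secondly, we give a polynomial-time decoder with an explicit packet bound. At constant accuracy it is optimal for the worst basis up to logarithms (Theorem 2).
- Thirdly, we remove the competitor's restriction to given routes. On a connected undirected network, one basis-independent routing lets BRP match in expectation the link budgets of any interactive protocol, with the decoder and the kinds of loss in the first result (Theorem 3).

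Section II presents motivating observations, and Section III gives the model. Section IV contains the design and the theorems, which Section V evaluates on examples. Section VI reviews related work and Section VII concludes. Proofs are in the appendix.

## II. OBSERVATIONS

### A. Three Routings

Place $N=m^2$ sensors, with one reading each, on an $m\times m$ grid whose rows are indexed modulo $m$. A packet starts at a uniform node of the first column, advances one column per hop, and reaches the sink from the last column. Table I lists three rules for choosing the next row. Its entries are proved in Section V.

TABLE I. PACKETS FOR CONSTANT ACCURACY IN THE WORST BASIS, FOR $K\le m$, UP TO LOGARITHMS.

| Routing | Next row | Packets |
|---|---|---|
| Scattered | uniform | $\sqrt N$ |
| Diffusive | shift uniform in $\{-1,0,1\}$ | $K^{2/3}\sqrt N$ |
| Straight | unchanged | $K\sqrt N$ |

### B. Visit Probabilities Do Not Determine the Cost

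All three routings visit every node with probability $\pi_j=1/m$, yet their costs differ polynomially.

For a unit signal $U$ and constant error, the independent-entry bound of [1] is $O((\xi+\kappa\|U\|_\infty^2)K^2\log N)$, where $\xi=\max\pi_l/\pi_j$ and $\kappa=1/\min\pi_j$. If $U$ is a basis vector spread evenly over one row, this is $O(\log N)$. Straight routing, however, needs order $m$ packets just to meet that row. We must therefore consider the probability of hitting a *set* of nodes.

## III. SYSTEM MODEL AND DESIGN OVERVIEW

### A. Network Model

The readings form a vector $U\in\mathbb R^N$, whose indices may be node–slot pairs. A *routing* is a finite Markov chain, with any initial law, that is almost surely absorbed at the sink. Its other states are the $N$ readings and possibly some relay states. Revisits are allowed. Let $P\subseteq[N]$ be the set of readings visited, and put

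$$h(A)=\Pr[P\cap A\ne\emptyset],\qquad \pi_j=h(\{j\}).$$

As in [1], we assume $\pi_j>0$. The $L$ packets have independent routes $P_1,\dots,P_L$. The sink knows the chain, the routes and a public random seed. Sensor $j$ knows $\pi_j$.

In a general *scheme*, packet $l$ carries $b$ bits. These bits may be any function of the seed, all routes, all earlier payloads, and the readings in $P_l$. The output $\hat U$ is any function of the seed, the routes and the payloads.

*Notations*: $\|\cdot\|$ is the Euclidean norm, and $V_A$ is $V$ with the entries outside $A$ set to zero. The letters $C,c$ denote positive absolute constants. The notation $\tilde O$ hides a fixed polynomial in $\log(N/(\epsilon\eta))$, and nothing that depends on the routing or the basis.

### B. Data Model

Fix an orthonormal basis $\Psi=[\Psi_1,\dots,\Psi_N]$ and $1\le K\le N/2$. Let $\mathcal S$ be the set of unit vectors that are $K$-sparse in $\Psi$. Then $\|V\|_{\mathcal S}=\max_{u\in\mathcal S}\langle u,V\rangle$ is the norm of the $K$ largest coefficients of $V$. The best $K$-term error satisfies $\sigma_K(U)^2=\|U\|^2-\|U\|_{\mathcal S}^2$.

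*Optimal Approximation*: For $\epsilon,\eta\in(0,1]$, an estimator is *$(\epsilon,\eta)$-accurate* if, for each $U$ with $\|U\|\le1$,

$$\Pr\big[\|U-\hat U\|^2\le(1+\epsilon)\sigma_K(U)^2+\eta\big]\ge 2/3. \tag{1}$$

The output need not be $K$-sparse. Ours is $2K$-sparse.

### C. Design Overview

For $0<p\le1$, define the seminorm

$$\|V\|_{[p]}=\max\{\|V_A\|: h(A)\le p\}.$$

It measures how much of $V$ can lie in a region that only a fraction $p$ of the packets enter. A *$(p,\gamma)$-cover* is a subset $\mathcal G$ of the Euclidean unit ball such that every $u\in\mathcal S$ has some $g\in\mathcal G$ with $\|u-g\|_{[p]}\le\gamma$. Let $H(p,\gamma)$ be the base-2 logarithm of the least size of such a cover. The *hitting entropy* is

$$\Gamma(\gamma)=\sup_{0<p\le1}\frac{H(p,\gamma)}{p}. \tag{2}$$

Informally, $L\ge\Gamma$ says that the $pL$ packets entering a region suffice to describe the sparse signals there.

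***Key Issue***: We must show that plain sums extract this information, although every sum is contaminated by the rest of its route.

## IV. DESIGN

### A. Routing with Balanced Compression

***Step 1***: Sensor $j$ computes $U_j/(\Delta\sqrt{\pi_j})$, where $\Delta=\eta/(20\sqrt N)$, and rounds it toward zero to an integer.

***Step 2***: On a packet's first visit, the sensor adds this integer to the payload or subtracts it, modulo $2^b$. The signs $r_j$ are independent and uniform, and come from the seed.

Apart from rounding and scaling, the sink receives

$$X_U=\langle a,U\rangle,\qquad a_j=r_j\,\mathbf 1[j\in P]/\sqrt{\pi_j}.$$

The sensors never use $\Psi$.

### B. Projections along Markov Routes

For $V\in\mathbb R^N$, put

$$F_V=\sum_{j\in P}V_j^2/\pi_j,\qquad \phi^V_l=\mathbb E[F_V\mid l\in P].$$

Thus $\phi^V_l$ is the mean energy carried by packets that pass through $l$. It can be very large, but only on a set that is rarely hit.

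**Lemma 1** *For every routing, every $V$ and every $\lambda>0$,*
$$h(\{l:\phi_l^V>\lambda\})\le 4\|V\|^2/\lambda .$$

This fails for general random sets. Let $P=[N]$ with probability $1/N$, and let $P$ be a uniform singleton otherwise. For a constant unit vector $V$, every $\phi_l^V$ is then at least $N/4$.

**Lemma 2** *For all $V,W$,*
$$\mathbb E[X_VX_W]=\langle V,W\rangle,\qquad \mathbb E[X_V^2X_W^2]\le3\sum_lW_l^2\phi_l^V. \tag{3}$$
*Moreover, for every event $\mathcal E$ with $\Pr[\mathcal E]\le\gamma^4p$,*
$$\|X_W\mathbf 1_{\mathcal E}\|_{L^2}\le\|W\|_{[p]}+2\gamma\|W\|. \tag{4}$$

### C. BRP-based Estimator

***Step 1***: Split the packets into $R=\lceil\log_2(2/\eta)\rceil$ batches and set $\hat U=0$.

***Step 2***: Subtract $\langle a,\hat U\rangle$ from each payload of the next batch. This gives samples of $X_V$, where $V$ is the current residual.

***Step 3***: Compute $\hat V$ such that
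$$\|\hat V-V\|_{\mathcal S}\le\sqrt\epsilon\,\|V\|/6. \tag{5}$$

***Step 4***: Replace $\hat U$ by the best $2K$-term approximation of $\hat U+\hat V$. Return to Step 2 while batches remain.

**Lemma 3** *Suppose that, for every fixed $V$, Step 3 succeeds with probability at least $1-1/(4R)$ from $\ell$ packets. Then BRP with $L=R\ell$ packets of $O(\log(NL/\eta))$ bits is $(\epsilon,\eta)$-accurate.*

All BRP payloads below have this length. We implement Step 3 in two ways. The *fast* estimator takes a median of means for each coefficient. The *layered* estimator groups the samples by magnitude. It tests the rare, large samples against small covers, and the frequent, small samples against large covers.

### D. Packet Complexity

The next lemma turns a count of possible outputs into a bound on $\Gamma$. Here $\omega$ denotes all the randomness of an estimator, which need not use the routing that defines $h$.

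**Lemma 4** *Let $\hat U(U,\omega)$ be $(\epsilon,\epsilon)$-accurate. Suppose that for each $p>0$ there are sets $\mathcal O_p(\omega)$ of size at most $2^{pD}$ such that*
$$\Pr[\hat U(U,\omega)\in\mathcal O_p(\omega)]\ge0.9$$
*whenever $\|U\|\le1$ and $h(\operatorname{supp}U)\le p$. Then $\Gamma(7\sqrt\epsilon)\le C\epsilon^{-2}D\log(N/\epsilon)$.*

**Theorem 1** *Consider any routing and any orthonormal basis in the model of Section III.*

*(a) Every $(\epsilon,\epsilon)$-accurate scheme with $L$ packets of $b$ bits satisfies*
$$L\,(b+\log_2 2L)\ \ge\ \frac{c\,\epsilon^2}{\log(N/\epsilon)}\,\Gamma(7\sqrt\epsilon).$$

*(b) For every integer $1\le J\le\lceil\log_2 2K\rceil$, BRP with the layered estimator is $(\epsilon,\eta)$-accurate with*
$$L=\tilde O\Big(\epsilon^{-3}K^{1/J}\,\Gamma\big(\sqrt{\epsilon/J}/108\big)\Big).$$

Take $J=\lceil\log_2 2K\rceil$, so that $K^{1/J}\le2$, and put
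$$\epsilon'=\epsilon/(756^2J)=\Theta(\epsilon/\log 2K). \tag{6}$$
Since $7\sqrt{\epsilon'}=\sqrt{\epsilon/J}/108$, the two parts combine as follows.

**Corollary 1** *If any scheme with $L_0$ packets of $b$ bits is $(\epsilon',\epsilon')$-accurate, then BRP on the same routing is $(\epsilon,\eta)$-accurate with $\tilde O(\epsilon^{-5}L_0(b+\log 2L_0))$ packets.*

For a fixed routing, the expected traffic of every node is proportional to $L$. The comparison therefore holds at all nodes at once, including the hot spots.

### E. An Explicit Bound with Fast Decoding

Let $f(A)$ be the sum of the $K$ largest of the numbers $\|(\Psi_i)_A\|^2$. Define

$$\Lambda=\max_{A\ne\emptyset}\frac{f(A)}{h(A)},\qquad \Lambda^*=\max_{1\le|A|\le K}\frac{|A|}{h(A)}.$$

**Theorem 2** *Consider any routing in the model of Section III.*

*(a) For every basis, $\Lambda\le\Lambda^*$, and BRP with the fast estimator is $(\epsilon,\eta)$-accurate with*
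$$L=O\big(\epsilon^{-1}\Lambda\,R\log N\,\log(NR)\big).$$
*Decoding takes time polynomial in $N$ and $L$, and uses the law of the chain only through the $\pi_j$.*

*(b) For the canonical basis, every $(1,1/16)$-accurate scheme has $Lb\ge c\Lambda^*$.*

### F. Arbitrary Protocols on a Network

Let $G$ be a connected undirected network. The sink holds no reading, and every other node holds at least one. A *protocol with budgets $B_e$*, where the $B_e$ are positive integers, sends at most $B_e$ bits over each link $e$. It may be randomized, interactive, nonlinear and basis-aware.

As usual in communication complexity, silence and timing carry no information. We use only the following consequence. Let $W$ be a node set that excludes the sink, and let $B(\partial W)$ be the total budget of the links leaving it. Once the seed and the readings outside $W$ are fixed, the output takes at most $2^{B(\partial W)}$ values.

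**Theorem 3** *For every such network and budgets, there is a Markov routing, with hops implemented by paths of $G$, for which the following holds for all $\Psi,K,\epsilon,\eta$. If some protocol with these budgets is $(\epsilon',\epsilon')$-accurate, with $\epsilon'$ as in (6), then BRP with the layered estimator is $(\epsilon,\eta)$-accurate with an expected $\tilde O(\epsilon^{-5})B_e$ packet transmissions over each link $e$.*

These routes can be generated from the public seed, so packets need not carry lists of node identifiers.

## V. EVALUATION

The evaluation is analytical and uses Theorem 2.

### A. Flat Bases

Suppose that all entries of $\Psi$ have magnitude at most $\sqrt{\mu/N}$. The discrete cosine basis has $\mu=2$. Then $f(A)\le\mu K|A|/N$.

If packets start at a uniformly random reading, then $h(A)\ge|A|/N$, so $\Lambda\le\mu K$. Hence $\tilde O(\mu K/\epsilon)$ packets suffice however unevenly the rest of the route is distributed. Compared with the bound quoted in Section II, this is linear in $K$ and free of $\xi$, $\kappa$ and $\|U\|_\infty$.

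### B. The Routings of Table I

Let $|A|=k\le K\le m$. In each case we compute $\Lambda^*$.

***Scattered***: The columns are independent, so $1-e^{-k/m}\le h(A)\le k/m$. Hence $\Lambda^*=\Theta(m)$.

***Straight***: We have $h(A)\ge1/m$, with equality for subsets of one row. Hence $\Lambda^*=Km$.

***Diffusive***: For $1\le t\le m$, the $t$-step transition probabilities are $O(t^{-1/2})$. A packet started at any node makes at most $k^{2/3}+1$ visits to $A$ within its first $k^{2/3}$ steps. It visits each later element of $A$ with probability $O(k^{-1/3})$. Restarting at the first visit to $A$ gives
$$k/m=\mathbb E|P\cap A|\le Ck^{2/3}h(A),$$
so $\Lambda^*=O(K^{2/3}m)$.

Conversely, let $w=\lfloor K^{1/3}\rfloor$, and let $A$ be a rectangle with $w$ rows and $w^2$ columns. A packet enters its first column at a uniform row. By Doob's inequality, its largest displacement over these columns, which is independent of that row, has mean at most $2w$. Thus $h(A)\le5w/m$ and $\Lambda^*\ge mw^2/5$. Hence $\Lambda^*=\Theta(K^{2/3}m)$.

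### C. Power-law Data

Consider the data model of [1], in which the $i$-th largest coefficient is at most $C_si^{-s}$. Fix $s>1/2$, and choose $C_s$ so that the class lies in the unit ball.

Theorem 2(a) with $\epsilon=1$ and $\eta=K^{1-2s}$ gives error $O(K^{1/2-s})$ from $\tilde O(\Lambda^*)$ packets in every basis. In the canonical basis, error $C_sK^{1/2-s}/4$ on this class requires $Lb\ge c\Lambda^*$. This follows by scaling the codewords in the proof of Theorem 2(b) by $C_sk^{1/2-s}$, which puts them in the class.

## VI. RELATED WORK

***Random projections***: Wang, Garofalakis and Ramchandran [4] estimate coefficients from sparse projections by medians of means. Liu *et al.* [1] extend this to nonuniform independent entries. Our fast estimator descends from theirs. The weights $1/\sqrt{\pi_j}$ are standard in variable-density sampling [9]. Sampling along trajectories is studied in [10], where every sample is delivered, whereas here a route delivers one number. Eftekhari *et al.* [8] give basis-dependent bounds for block diagonal matrices.

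***Measurements along paths***: Xu, Mallada and Tang [5] recover sparse link vectors from $O(K\log n)$ paths in sufficiently connected $n$-node graphs. Cheraghchi *et al.* [6] obtain group testing bounds in terms of mixing times, and Zheng *et al.* [7] apply random walks to data gathering. The guarantees in [5], [6] use unweighted measurements and can hold for all sparse signals at once. Ours hold for each signal, but cover every chain and basis and come with a converse.

***Networks and linearity***: Feizi, Médard and Effros [11] combine compressive sensing with network coding under a restricted isometry assumption. Tree embeddings are used for topology-dependent communication bounds in [12]. Linear sketches are known to be nearly optimal for turnstile streams [13]. That result relies on arbitrary insertions and deletions, which our model does not have.

***Proof techniques***: Lemma 1 is a capacitary inequality of a classical kind. It is close to the Martin capacity estimate of Benjamini, Pemantle and Peres [14] and to the energy estimates of [15]. The layered estimator draws on trimmed means and medians of means [16], and robust mean estimation is combined with chaining in [17]. Keeping $2K$ terms follows [18]. Lemma 4 combines Maurey's sampling [19], entropy duality in the spirit of [20], and Newman's seed sampling [21]. To our knowledge, the characterization by (2) and the optimality results derived from it are new.

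## VII. CONCLUSION AND FUTURE WORK

For independent Markov routes known to the sink, hitting probabilities determine the cost of compressive data collection, and balanced sums attain it up to the losses stated in Theorem 1.

We do not know whether the factor $\log 2K$ in (6) is necessary, or whether Theorem 1(b) can be achieved in polynomial time. The cost of headers when the sink cannot predict the routes also remains open, as does Theorem 3 for directed networks.

# APPENDIX A
## PROOFS

We use two standard facts.

*Median of means* [16]: If $\mathbb EZ^2\le v$, $\delta\le1/2$ and $\ell\ge C\log(1/\delta)$, then $\ell$ independent samples give an estimate of $\mathbb EZ$ whose squared error is at most $Cv\log(1/\delta)/\ell$ with probability at least $1-\delta$. The estimator does not need to know $v$.

*Maurey's lemma* [19]: A point in the convex hull of a subset of the unit ball is within distance $1/\sqrt s$ of an average of $s$ elements of that subset, with repetitions allowed.

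### A. Lemma 1

*Proof:* For a finite sequence of states $z$, let $F(z)$ be the sum of $V_j^2/\pi_j$ over the distinct readings in $z$. Let $\mathrm{wt}(z)$ be the probability that the trajectory begins with $z$. Note that $\mathbb EF_V=\|V\|^2$.

Let $\alpha_l$ be the mean of $F$ for a trajectory started at $l$, and let
$$\beta_l=\frac{\sum_{z\text{ ends at }l}\mathrm{wt}(z)F(z)}{\sum_{z\text{ ends at }l}\mathrm{wt}(z)}.$$
The denominator is the expected number of visits to $l$, which is positive and finite.

Fix $A\subseteq[N]$ and $l\in A$. Given that the first visit to $A$ is at $l$, the part of the trajectory from that visit onward has mean $F$-value $\alpha_l$, by the strong Markov property.

Next, let $e_A(l)$ be the probability that the chain started at $l$ never returns to $A$. For $z$ ending at $l$, the trajectory up to its last visit to $A$ equals $z$ with probability $\mathrm{wt}(z)e_A(l)$. So, given that the last visit to $A$ is at $l$, the part up to that visit has mean $F$-value $\beta_l$, whatever $A$ is.

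Take $A=\{l\}$. The two parts together cover the trajectory, so $\phi_l^V\le\alpha_l+\beta_l$.

Now take $A=\{l:\alpha_l>\lambda/2\}$ or $A=\{l:\beta_l>\lambda/2\}$. The $F$-value of any part is at most $F_V$, so in both cases $\|V\|^2\ge h(A)\lambda/2$. The union of these two sets contains $\{l:\phi_l^V>\lambda\}$, and $h$ is subadditive. ∎

### B. Lemma 2

*Proof:* The first identity follows from $\mathbb E[a_ja_l]=\mathbf 1[j=l]$. Averaging over the signs and applying Cauchy–Schwarz,
$$\mathbb E[X_V^2X_W^2\mid P]\le F_VF_W+2\Big(\sum_{j\in P}V_jW_j/\pi_j\Big)^2\le3F_VF_W.$$
Since $\mathbb E[F_VF_W]=\sum_lW_l^2\phi_l^V$, this proves (3).

For (4), assume $\|W\|=1$ and let $A=\{l:\phi_l^W>4/p\}$. Lemma 1 gives $h(A)\le p$, so
$$\|X_{W_A}\|_{L^2}=\|W_A\|\le\|W\|_{[p]}.$$
Put $W'=W-W_A$. Since $\phi^{W'}\le\phi^W$, (3) gives $\mathbb EX_{W'}^4\le12/p$. By Cauchy–Schwarz, $\mathbb E[X_{W'}^2\mathbf 1_{\mathcal E}]\le\sqrt{12}\,\gamma^2\le4\gamma^2$. The triangle inequality finishes the proof. ∎

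### C. Lemma 3

*Proof:* *Rounding.* Let $U'_j$ be $\Delta\sqrt{\pi_j}$ times the integer stored by sensor $j$. Then $\|U'\|\le1$ and $\|U-U'\|\le\eta/20$. Each payload equals $X_{U'}/\Delta$ modulo $2^b$. By Chebyshev's inequality and a union bound, all $L$ packets have $|X_{U'}|\le\sqrt{12L}$ with probability at least $11/12$. In that case $b=O(\log(NL/\eta))$ bits determine these values exactly. It remains to analyze the estimator on the exact projections of $U'$.

*One round.* Let $\theta$ and $\tilde\theta$ be the coefficients of $U'$ and $\hat U+\hat V$. On any set of at most $2K$ indices, $\tilde\theta-\theta$ has norm at most $\nu=\sqrt2\|\hat V-V\|_{\mathcal S}$.

Let $T$ index the $K$ largest entries of $\theta$, and let $S$ index the $2K$ largest of $\tilde\theta$. Since $|S\setminus T|\ge2|T\setminus S|$, we have $\|\tilde\theta_{T\setminus S}\|\le\|\tilde\theta_{S\setminus T}\|/\sqrt2$. Hence
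$$\|\theta_{T\setminus S}\|\le\|\theta_{S\setminus T}\|/\sqrt2+2\nu,\qquad \|\theta_{T\setminus S}\|^2\le\|\theta_{S\setminus T}\|^2+8\nu^2.$$
By (5), the squared error after Step 4 is at most
$$\nu^2+\sigma_K(U')^2+\|\theta_{T\setminus S}\|^2-\|\theta_{S\setminus T}\|^2\le\sigma_K(U')^2+9\nu^2\le\sigma_K(U')^2+\tfrac\epsilon2\|V\|^2.$$

*All rounds.* Each batch is independent of the residual to which it is applied. So all rounds succeed with probability at least $3/4$, and then
$$\|U'-\hat U\|^2\le\frac{\sigma_K(U')^2}{1-\epsilon/2}+2^{-R}\le(1+\epsilon)\sigma_K(U')^2+\eta/2.$$
The function $\sigma_K$ is 1-Lipschitz, so replacing $U'$ by $U$ changes each side by at most $\eta/5$. The total failure probability is at most $1/4+1/12=1/3$. ∎

### D. Lemma 4

*Proof:* Let $\mathcal B_p=\{U:\|U\|\le1,\ h(\operatorname{supp}U)\le p\}$. For $p\le1$,
$$\|W\|_{[p]}=\max_{v\in\operatorname{conv}\mathcal B_p}\langle W,v\rangle .$$
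Call $\omega$ *good* for $U\in\mathcal B_p$ if the output lies in $\mathcal O_p(\omega)$ and meets the accuracy bound. This has probability greater than $1/2$, and it implies
$$\|U-\hat U\|^2\le\|U\|^2-\|U\|_{\mathcal S}^2+2\epsilon. \tag{7}$$
Fix $p\le1$.

*Case $pD<1$.* Each $\mathcal O_p(\omega)$ has at most one element. For $U\in\mathcal B_p$, some $\omega$ is good for both $U$ and $-U$, and their outputs then coincide. Averaging (7) over the two signs gives $\|U\|_{\mathcal S}^2\le2\epsilon$. Hence $\|u\|_{[p]}\le\sqrt{2\epsilon}$ for all $u\in\mathcal S$, and $H(p,7\sqrt\epsilon)=0$.

*Case $pD\ge1$.* Put $s=\lceil1/\epsilon\rceil$. Choose a $\sqrt\epsilon$-net of $\mathcal B_{sp}$, contained in $\mathcal B_{sp}$, of size at most $(3/\sqrt\epsilon)^N$. By independent sampling and a union bound, there are $t=O(N\log(3/\epsilon))$ values $\omega_1,\dots,\omega_t$ such that every net point has one that is good for it, with respect to $\mathcal O_{sp}$.

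Normalize the nonzero elements of $\bigcup_i\mathcal O_{sp}(\omega_i)$. Let $\mathcal Y$ consist of these vectors, their negatives and $0$, so that $|\mathcal Y|\le3t\,2^{spD}$. If $\hat U$ is a multiple of $y\in\mathcal Y$, then $\|U-\hat U\|^2\ge\|U\|^2-\langle U,y\rangle^2$. By (7), the function
$$d(v)=\|v\|_{\mathcal S}-\max_{y\in\mathcal Y}\langle v,y\rangle$$
is therefore at most $\sqrt{2\epsilon}$ on the net. It is 2-Lipschitz, so it is at most $4\sqrt\epsilon$ on $\mathcal B_{sp}$.

An average of $s$ elements of $\mathcal B_p$ lies in $\mathcal B_{sp}$, because $h$ is subadditive. Maurey's lemma thus gives $d\le6\sqrt\epsilon$ on $\operatorname{conv}\mathcal B_p$. For each $u\in\mathcal S$, the minimax theorem now yields
$$\min_{g\in\operatorname{conv}\mathcal Y}\|u-g\|_{[p]}=\max_{v\in\operatorname{conv}\mathcal B_p}\ \min_{g\in\operatorname{conv}\mathcal Y}\langle u-g,v\rangle\le6\sqrt\epsilon .$$
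By Maurey's lemma again, the averages of $s$ elements of $\mathcal Y$ form a $(p,7\sqrt\epsilon)$-cover. Using $pD\ge1$,
$$H(p,7\sqrt\epsilon)\le s\,(spD+\log_2 3t)\le C\epsilon^{-2}pD\log(N/\epsilon).\qquad\blacksquare$$

### E. Theorem 1

*Proof of (a):* Let $\omega$ consist of the seed and the routes, and put $k=\lfloor10pL\rfloor$. Let $\mathcal O_p(\omega)$ be the set of outputs on inputs whose support meets at most $k$ routes. Markov's inequality gives the probability condition of Lemma 4.

Given $\omega$, specify which routes meet the support, together with their payloads. All other packets see only zeros, so their payloads are determined by induction on the packet index. Hence $|\mathcal O_p(\omega)|\le(1+L2^b)^k$. Apply Lemma 4 with $D=10L(b+\log_2 2L)$. ∎

*Proof of (b):* We implement Step 3 with $2\ell$ packets. Put
$$\gamma=\sqrt{\epsilon/J}/108,\qquad \Gamma=\Gamma(\gamma),\qquad H_*=H(1,\gamma),\qquad \delta=1/(4R).$$
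The seminorm $\|\cdot\|_{[1]}$ is the Euclidean norm. So $1\le H_*\le K\log_2(3N/\gamma)$ by the volume bound, and $H_*\le\Gamma$. Set
$$q=(2H_*)^{1/J},\qquad p_i=\frac{q^i}{2\Gamma}\quad(0\le i\le J),\qquad \ell=\big\lceil CJ\gamma^{-6}\,\Gamma\,(q+\log(2J/\delta))\big\rceil .$$
Note that $p_J=H_*/\Gamma\le1$.

*Covers.* For $1\le i<J$, let $\mathcal G_i$ be a smallest $(p_i,\gamma)$-cover. Let $\mathcal G_J$ be a smallest $(1,\gamma)$-cover. In all cases $\log_2|\mathcal G_i|\le\Gamma p_i$.

Since $H(p_0,\gamma)\le1/2$, a single point forms a $(p_0,\gamma)$-cover. As $\mathcal S=-\mathcal S$, the triangle inequality gives $\|u\|_{[p_0]}\le\gamma$ on $\mathcal S$, so we may take $\mathcal G_0=\{0\}$. For $u\in\mathcal S$, fix an approximating element $g_i(u)\in\mathcal G_i$.

*Thresholds.* Write $X=X_V$. For $0\le i<J$, put $\tau_i=\gamma^4p_i/2$, and let $M_i$ be the $\lceil\tau_i\ell\rceil$-th largest value of $|X|$ among the first $\ell$ packets. We claim that, with probability at least $1-\delta/2$, all these thresholds satisfy
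$$M_i^2\le2\|V\|^2/\tau_i,\qquad \Pr[|X|>M_i]\le2\tau_i, \tag{8}$$
where $X$ refers to a fresh packet.

For the first inequality, $\Pr[X^2>2\|V\|^2/\tau_i]\le\tau_i/2$. By the Chernoff bound, fewer than $\tau_i\ell$ samples exceed this level, except with probability $e^{-c\tau_i\ell}$. For the second, let $t\ge0$ be the least number with $\Pr[|X|>t]\le2\tau_i$. Then $\Pr[|X|\ge t]\ge2\tau_i$, so $M_i\ge t$ except with probability $e^{-c\tau_i\ell}$. Since $\tau_i\ell\ge\gamma^4\ell/(4\Gamma)$, a union bound proves the claim. Condition on thresholds satisfying (8).

*Layers.* Put $M_{-1}=\infty$ and $M_J=0$. For $0\le i\le J$, define
$$\mathcal E_i=\{M_i<|X|\le M_{i-1}\},\qquad Z_i=X\mathbf 1_{\mathcal E_i}.$$
Then $X=\sum_iZ_i$ and $\sum_i\|Z_i\|_{L^2}^2=\|V\|^2$.

For $i<J$ we have $\Pr[\mathcal E_i]\le\gamma^4p_i$ and $\|u-g_i(u)\|\le2$. Cauchy–Schwarz and (4) give
$$\big|\mathbb E[Z_iX_{u-g_i(u)}]\big|\le5\gamma\|Z_i\|_{L^2}.$$
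This also holds for $i=J$, because $\|u-g_J(u)\|\le\gamma$. Summing over $i$ and using $g_0(u)=0$, we get for all $u\in\mathcal S$
$$\Big|\langle V,u\rangle-\sum_{i=1}^J\mathbb E[Z_iX_{g_i(u)}]\Big|\le5\gamma\sqrt{J+1}\,\|V\|\le8\gamma\sqrt J\,\|V\|. \tag{9}$$

*Estimation.* For each $i\ge1$ and $g\in\mathcal G_i$, the sink can compute $Z_iX_g$ on each of the other $\ell$ packets. It estimates the expectation by a median of means with failure probability $\delta/(2J|\mathcal G_i|)$. The second moment is at most $M_{i-1}^2\le4\|V\|^2/(\gamma^4p_{i-1})$. So, with probability at least $1-\delta/2$, every squared error is at most
$$\frac{C\|V\|^2(\Gamma p_i+\log(2J/\delta))}{\gamma^4p_{i-1}\ell}\le\frac{C\|V\|^2\,\Gamma\,(q+2\log(2J/\delta))}{\gamma^4\ell}\le\frac{\gamma^2\|V\|^2}{J},$$
provided the constant in $\ell$ is large enough.

Let $z(u)$ be the sum of the estimates for $g_1(u),\dots,g_J(u)$. By (9), $|z(u)-\langle V,u\rangle|\le9\gamma\sqrt J\|V\|$ on $\mathcal S$. Choose $\hat V$ to minimize $\sup_{u\in\mathcal S}|z(u)-\langle\hat V,u\rangle|$. Then
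$$\|\hat V-V\|_{\mathcal S}\le18\gamma\sqrt J\,\|V\|=\sqrt\epsilon\,\|V\|/6,$$
which is (5). Finally, $q\le2K^{1/J}\log_2(3N/\gamma)$, so Lemma 3 gives the stated bound. ∎

### F. Theorem 2

*Proof of (a):* The rows and columns of $\Psi$ are unit vectors, so $f(A)\le\min(K,|A|)$. Since $h$ is monotone, $\Lambda\le\Lambda^*$. We also have $\Lambda\ge K$ and $f(\{l\})\ge K/N$, whence $\pi_l\ge K/(N\Lambda)$.

By homogeneity, assume $\|V\|=1$. Then $\phi_l^V\le\mathbb E[F_V]/\pi_l\le N\Lambda/K$. Lemma 1 gives
$$f(\{l:\phi_l^V>\lambda\})\le\min(K,4\Lambda/\lambda).$$
Put $v_i=\mathbb E[X_V^2X_{\Psi_i}^2]$. For every set $T$ of $K$ indices, (3) gives
$$\sum_{i\in T}v_i\le3\int_0^{N\Lambda/K}f(\{l:\phi_l^V>\lambda\})\,d\lambda\le3\Lambda(1+4\ln N),$$
where we split the integral at $\Lambda/K$.

Estimate each coefficient $\langle V,\Psi_i\rangle=\mathbb E[X_VX_{\Psi_i}]$ by a median of means, and let $\hat V$ have these coefficients. With probability at least $1-1/(4R)$, the $i$-th squared error is at most $Cv_i\log(NR)/\ell$ for every $i$. Therefore
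$$\|\hat V-V\|_{\mathcal S}^2\le C\Lambda\log N\,\log(NR)/\ell .$$
So (5) holds with $\ell=O(\epsilon^{-1}\Lambda\log N\log(NR))$, and Lemma 3 applies. ∎

*Proof of (b):* Fix $A$ with $1\le|A|=k\le K$. By the Gilbert–Varshamov bound, there are $M\ge\max(2,2^{k/2})$ vectors supported on $A$, with entries $\pm k^{-1/2}$ there, at pairwise distance greater than $1/2$. Draw $U$ uniformly from them.

Since $\sigma_K(U)=0$, the output identifies $U$ with probability at least $2/3$. Fano's inequality gives
$$I(U;\hat U\mid\omega)\ge\log_2M-0.92-\tfrac13\log_2(M-1)\ge ck.$$
Given $\omega$, the output is determined by the payloads of the packets that meet $A$. Hence $I(U;\hat U\mid\omega)\le bLh(A)$. Maximize over $A$. ∎

### G. Theorem 3

*Proof:* Let $G$ have $n\le N+1$ nodes. We use Räcke's decomposition theorem [22], [23], which provides a tree $\mathcal T$ with the following properties.

- Its leaves are the nodes of $G$, and its diameter is $d=O(\log n)$.
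- Each tree edge $t$ has capacity $B_t$, equal to the budget of the cut of $G$ that it induces.
- Any demands between leaves that fit within the capacities of $\mathcal T$ can be routed fractionally in $G$ with load at most $B_e(\log 2n)^{O(1)}$ on each link.

*Routing.* Run the random walk on $\mathcal T$ with conductances $B_t$ from the sink's leaf until its first return. At any other leaf, the packet passes through that node's readings in a fixed order. The starting state and the internal tree nodes are relay states.

Let $B_0$ be the capacity of the sink's tree edge. We use two standard identities [24, Ch. 2]. The walk crosses $t$ an expected $2B_t/B_0$ times. Also, $B_0h(A)$ is the effective conductance between the sink and the set of nodes holding readings in $A$.

*Hitting probabilities and cuts.* Let $\rho$ be the least budget of a cut of $G$ that separates these nodes from the sink. Take a flow of value $\rho$ in $G$ and reroute its paths along $\mathcal T$. This puts flow $x_t\le B_t$ on each tree edge, so its energy satisfies
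$$\sum_tx_t^2/B_t\le\sum_tx_t\le d\rho .$$
Thomson's principle gives $B_0h(A)\ge\rho^2/(d\rho)=\rho/d$. Thus, if $h(A)\le p$, the readings in $A$ lie in a node set $W$ that excludes the sink and has $B(\partial W)\le k:=\lfloor pdB_0\rfloor$.

*Counting outputs.* Let $\mathcal O_p(\omega)$ contain the protocol's outputs on all inputs supported in some such $W$. Since $G$ is connected, $W$ is determined by its at most $k$ boundary links, so there are at most $n^{2k}$ choices. Each contributes at most $2^k$ outputs. Lemma 4 applies with $D=dB_0\log_2(2n^2)$ and gives
$$\Gamma(7\sqrt{\epsilon'})=\tilde O(\epsilon^{-2}B_0).$$
By Theorem 1(b), $L=\tilde O(\epsilon^{-5}B_0)$ packets suffice.

*Loads.* Define the demand between two distinct leaves as the expected number of times that one walk moves from one to the other without meeting a leaf in between. These demands load each tree edge $t$ by at most $2B_t/B_0$. They can therefore be routed in $G$ with load at most $(2B_e/B_0)(\log 2n)^{O(1)}$ on each link $e$.

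Implement every such move by a random path drawn from the corresponding flow, with intermediate nodes acting only as relays. Multiplying the load by $L$ gives $\tilde O(\epsilon^{-5})B_e$. ∎
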